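# Step Sizes of Multiplicative Updates: Sharp Descent Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonnegative matrix factorization and emission tomography commonly rely on multiplicative updates, which rescale each parameter by a power of a gradient ratio. For the Beta-divergence, the standard update with power one is known to be a descent method when $0\le\beta\le2$. Experiments have suggested the same for every $\beta$, and Févotte and Idier left the question open. We show that descent fails for every $\beta\notin[0,2]$, and that the iteration can then even cycle. Our analysis views the update as a quasi-arithmetic mean, relates its majorization slack to the Bregman Information decomposition of Brekelmans and Nielsen, and finds the worst case for a single step. This gives the exact range of monotone powers for the $(\alpha,\beta)$-divergences with $\alpha\neq0$, which for the Beta-divergence is $\eta\le1/\max\{1,|\beta-1|\}$. We also show that the multiplicatively over-relaxed EM algorithm can fail to converge for every power $1<\eta<2$, the range left open by Iusem.

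**Keywords** Multiplicative updates · nonnegative matrix factorization · Beta-divergence · Bregman Information · quasi-arithmetic means · EM algorithm

## 1 Introduction

Nonnegative matrix factorization (NMF) [12] and maximum likelihood emission tomography [14] share a basic subproblem. Given an $F\times K$ matrix $W$ and a data vector $v$, we seek a nonnegative vector $h$ minimizing

$$C(h)=\sum_f d_\beta(v_f:y_f),\qquad y=Wh, \tag{1}$$

where $d_\beta$ is the Beta-divergence. The orders $\beta=2,1,0$ give the squared Euclidean, Kullback–Leibler (KL) and Itakura–Saito divergences. NMF alternates between such problems for its two factors. A standard method for Eq. (1) is the *multiplicative update*, applied to all $k$ at once,

$$h_k\leftarrow h_k\left(\frac{\sum_f W_{fk}\,v_f\,y_f^{\beta-2}}{\sum_f W_{fk}\,y_f^{\beta-1}}\right)^{\eta},\qquad \eta>0. \tag{2}$$

The choice $\eta=1$ is known as the *heuristic update* [6, 8]. It contains both algorithms of Lee and Seung [12], and for $\beta=1$ it is the EM algorithm of [14].

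The heuristic update was shown never to increase $C$ for $\beta=0$ by Cao et al. [4], for $\beta\in[1,2]$ by Kompass [11], and for $\beta\in(0,1)$ by Févotte and Idier [9]. Outside $[0,2]$, the known guarantees use the smaller exponents $1/(2-\beta)$ and $1/(\beta-1)$ obtained by majorization-minimization [9, 13], with extensions to other divergences in [5, 17]. The failure of a majorization argument does not imply that the cost can increase, however, and in experiments the heuristic update has been observed to descend for these orders too [7, 8]. Whether it always does is left open in [9, Sec. 4.2].

A related question concerns $\beta=1$, where Tanaka [15] proposed exponents $\eta>1$ to accelerate EM. Iusem [10] proved global convergence for $\eta\le1$, but obtained only local and partial results for $1<\eta<2$. Badeau et al. [1] later analyzed the local stability of Eq. (2), finding the limit $\eta=2$ for all $\beta\in[1,2]$. To our knowledge, global convergence of over-relaxed EM has remained open.

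Our main result in Thm. 1 determines exactly which multiplicative updates are monotone. A theorem of Brekelmans and Nielsen [3] states that an expected Bregman divergence under monotonic embedding splits into a Bregman Information and a divergence from a quasi-arithmetic mean. The slack in the usual majorization consists of terms of precisely these two kinds, and we show that all of them can be made negligible at once. The known sufficient condition for descent is therefore also necessary.

Since a single increase of the cost might be a harmless transient, we go on to construct periodic orbits. Thm. 2 shows that the heuristic update can cycle for every $\beta\notin[0,2]$, and Thm. 3 shows the same for EM with any $1<\eta<2$. Both questions thus have negative answers throughout their open ranges.

*Notation.* An *instance* is a pair $(W,v)$ with strictly positive entries, and starting points $h$ are strictly positive. An update is *monotone* if it does not increase $C$ for any instance and any $h$. A *cycle* is a periodic orbit which is not a fixed point. We write $z_+=\max\{z,0\}$.

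## 2 Multiplicative Updates under Monotonic Embedding

We review the barycenter property of quasi-arithmetic means in Sec. 2.1, and use it to describe the update in Sec. 2.2.

### 2.1 Quasi-Arithmetic Means and Bregman Information

Let $\ell_p(y)=(y^p-1)/p$ be the deformed logarithm, with $\ell_0=\log$. For $\alpha\ne0$ and $\beta\in\mathbb R$, define

$$d_{\alpha,\beta}(v:y)=\int_v^y\big(\ell_\alpha(s)-\ell_\alpha(v)\big)\,s^{\beta-\alpha-1}\,ds. \tag{3}$$

This is the rho-tau Bregman divergence [18] for the representations $\rho=\ell_\alpha$ and $\tau=\ell_{\beta-\alpha}$. It is the $(\alpha,\beta)$-divergence of Cichocki et al. [5], reparameterized so that $\beta$ is its degree of homogeneity. The Beta-divergence is $d_\beta=d_{1,\beta}$.

Consider positive inputs $t_k$, probability weights $\pi_k$, and the quasi-arithmetic mean $\mu=\ell_\alpha^{-1}\big(\sum_k\pi_k\ell_\alpha(t_k)\big)$. Extending Banerjee et al. [2], Thm. 1 of [3] states that for every $z>0$,

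$$\sum_k\pi_k\,d_{\alpha,\beta}(t_k:z)=\mathcal I+d_{\alpha,\beta}(\mu:z), \tag{4}$$

where $\mathcal I=\sum_k\pi_kd_{\alpha,\beta}(t_k:\mu)\ge0$ is the *Bregman Information*.

Write $\mathcal I_p(t,\pi)$ for the Bregman Information of $d_p$, and let $s=\sum_k\pi_kt_k$. Since $(p-1)d_p(z:1)=\ell_p(z)-\ell_1(z)$, Eq. (4) at $z=1$ gives two expressions for the same quantity,

$$\ell_p(s)=\sum_k\pi_k\ell_p(t_k)-(p-1)\,\mathcal I_p(t,\pi)=\sum_k\pi_k\ell_1(t_k)+(p-1)\,d_p(s:1). \tag{5}$$

### 2.2 The Update as a Barycenter

From now on, let $C(h)=\sum_fd_{\alpha,\beta}(v_f:y_f)$, and let $\pi_{fk}=W_{fk}h_k/y_f$ be the share of component $k$ in row $f$. By homogeneity and Eq. (4), the function $z\mapsto\sum_f\pi_{fk}\,d_{\alpha,\beta}(v_f:zy_f)$ is minimized at a quasi-arithmetic mean $\mu_k$ of the ratios $v_f/y_f$. We study the update

$$h_k\leftarrow h_k\,\mu_k^\eta,\qquad \mu_k=\ell_\alpha^{-1}\left(\frac{\sum_f\pi_{fk}\,y_f^\beta\,\ell_\alpha(v_f/y_f)}{\sum_f\pi_{fk}\,y_f^\beta}\right). \tag{6}$$

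Thus $\eta$ is the position along the geometric path from $h_k$ to $h_k\mu_k$. This is the family of updates in [5], and $\alpha=1$ recovers Eq. (2).

Let $a<b$ be the numbers $\beta-\alpha$ and $\beta$ in increasing order. Up to an additive constant,

$$|\alpha|\,C(h)=\sum_f\big(A_f\,\ell_b(y_f)-B_f\,\ell_a(y_f)\big), \tag{7}$$

where $(A_f,B_f)=(1,v_f^\alpha)$ if $\alpha>0$ and $(A_f,B_f)=(v_f^\alpha,1)$ if $\alpha<0$. In both cases,

$$u_k:=\frac{\sum_fB_fW_{fk}\,y_f^{a-1}}{\sum_fA_fW_{fk}\,y_f^{b-1}}=\mu_k^{|\alpha|}. \tag{8}$$

**Remark 1 (Free weights).** Multiplying row $f$ of $W$ by $c>0$ has the same effect in Eqs. (7)–(8) as multiplying $A_f$ by $c^b$ and $B_f$ by $c^a$. We may also choose $v_f$ freely. For $\beta\neq0$, any positive weights $A_f,B_f$ therefore arise from an instance. For $\beta=0$, repeating rows realizes a dense set of weights, up to a common factor.

## 3 Main Result

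Let $\bar a=\min\{a,1\}$ and $\bar b=\max\{b,1\}$. Our first theorem reduces monotonicity over all instances to a scalar inequality.

> **Theorem 1 (Exact Descent Threshold).** Let $\alpha\neq0$ and $\beta\in\mathbb R$.
>
> (i) Let $\psi:(0,\infty)\to(0,\infty)$ be continuous with $\psi(1)=1$. The update $h_k\leftarrow h_k\psi(u_k)$ is monotone if and only if
> $$\ell_{\bar b}(\psi(u))\le u\,\ell_{\bar a}(\psi(u))\qquad\text{for all }u>0. \tag{9}$$
>
> (ii) The update in Eq. (6) is monotone if and only if
> $$\eta\le\eta^*:=\frac{|\alpha|}{\max\{\bar b-\bar a_+,\,-\bar a\}}. \tag{10}$$
> For the Beta-divergence, $\eta^*=1/\max\{1,|\beta-1|\}$.
>
> (iii) If $\eta>\eta^*$, the cost can increase with $K=2$. It can also increase over a complete sweep of rank-two NMF, in which both factors are updated in turn.

See App. A for proof. Sufficiency in (i) is the auxiliary function argument of [5, 9, 13], and equality in Eq. (9) corresponds to the majorization-equalization step of [9]. The new content of (i) is necessity, which shows that no other proof technique can justify a larger step of this form.

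We next turn to the long-run behavior of the iteration for fixed $W$.

> **Theorem 2 (Heuristic Update).** For Eq. (2) with $\eta=1$, the following are equivalent:
>
> (a) $0\le\beta\le2$;
>
> (b) the update is monotone;
>
> (c) no instance has a cycle.
>
> If $2<\beta\le3$, there is a cycle with $K=4$. If $\beta<0$ or $\beta>3$, there is an instance with $K=2$ which has a cycle of period two, and on which the iterates fail to converge from almost every starting point.

> **Theorem 3 (Over-Relaxed EM).** Let $\beta=1$ and $1<\eta<2$ in Eq. (2). There is an instance with $K=O((\eta-1)^{-2})$ which has a cycle, and on which the iterates fail to converge from a nonempty open set of starting points.

We prove these in App. B–D. For $\beta=1$ and $\eta\ge2$, convergence already fails for the scalar map $h\mapsto v^\eta h^{1-\eta}$. Together with [10], Thm. 3 thus shows that relaxed EM is globally convergent on all instances exactly when $\eta\le1$.

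| Order | Monotone exponent from [9, 11, 13] | Exact threshold $\eta^*$ | Heuristic update |
|---|---|---|---|
| $\beta<0$ | $1/(2-\beta)$ | $1/(1-\beta)$ | can fail to converge from almost every start |
| $0\le\beta\le2$ | $1$ | $1$ | monotone, no cycles |
| $2<\beta\le3$ | $1/(\beta-1)$ | $1/(\beta-1)$ | can cycle |
| $\beta>3$ | $1/(\beta-1)$ | $1/(\beta-1)$ | can fail to converge from almost every start |

**Table 1** Summary of Thm. 1–2 for the Beta-divergence.

## 4 Examples of Ascent and Cycling

**Example 1 (An Ascending Step).** Take $\beta=3$ and $\eta=1$, so that $d_3(v:y)=(v^3+2y^3-3vy^2)/6$. Let

$$W=\begin{pmatrix}4&0\\0&4\\1&1\end{pmatrix},\qquad v=(1,1,136),\qquad h=(3,1).$$

The ratios in Eq. (2) are $592/592$ and $560/80$, so $h$ becomes $(3,7)$. The model $y$ moves from $(12,4,4)$ to $(12,28,10)$, and the cost increases by $1512$. The increase persists when the zeros of $W$ are replaced by small positive numbers.

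**Example 2 (Amari $\alpha$-Divergence).** For $\beta=1$, Eq. (3) is the $\alpha$-divergence, and majorization-minimization gives $\eta=1$ [5]. The exact threshold is $\eta^*=1$ for $\alpha\le1$, $\eta^*=\alpha$ for $1\le\alpha\le2$, and $\eta^*=\alpha/(\alpha-1)$ for $\alpha\ge2$. Monotone over-relaxation is thus possible precisely when $\alpha>1$.

**Example 3 (From Overshoot to a Cycle).** We informally describe the constructions of App. C–D. A small component can evolve as $X\mapsto(1-\lambda)X$ in logarithmic coordinates, with $\lambda=\beta-1$ for the heuristic update and $\lambda=\eta$ for EM. When $\lambda>1$, a component released from far below its equilibrium lands far above it. We add a slowly moving timer $Z$, and one or more components $Q$ which hold $X$ down until the timer releases it. The overshoot of $X$ then resets both $Z$ and $Q$.

## 5 Conclusion and Discussion

We have found the exact range of monotone exponents for multiplicative updates, and identified the slack in their majorization with the two terms of the Bregman Information decomposition. For the heuristic update and for relaxed EM, we have shown that cycles appear as soon as monotonicity is lost.

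Our cycles concern a fixed matrix $W$, and we have not constructed one for alternating NMF. The instances in App. C–D have entries of widely different magnitudes, so they are consistent with good behavior on typical data. For $2<\beta\le3$ we prove only that a cycle exists, and not that it traps an open set of starting points. It would be interesting to determine the threshold for cycling at every $(\alpha,\beta)$, and to find conditions on the data under which larger exponents are safe.

---

**Summary of Appendix.** In App. A, we prove Thm. 1. In App. B, we show how periodic orbits of a piecewise linear limit give cycles of Eq. (2). We prove Thm. 2 in App. C and Thm. 3 in App. D.

## A Proof of Theorem 1

**(i), sufficiency.** Multiplying each $h_k$ by $t_k$ multiplies $y_f$ by $s_f=\sum_k\pi_{fk}t_k$. Since $\ell_p(ys)-\ell_p(y)=y^p\ell_p(s)$, the change in cost satisfies

$$|\alpha|\,\Delta C=\sum_f\big(A_fy_f^b\,\ell_b(s_f)-B_fy_f^a\,\ell_a(s_f)\big).$$

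Apply the first form of Eq. (5) to $\ell_b$ if $b\ge1$ and to $\ell_a$ if $a\le1$, and the second form otherwise. Set $m_k=\sum_fA_fy_f^b\pi_{fk}$, so that $m_ku_k=\sum_fB_fy_f^a\pi_{fk}$. We obtain the identity

$$|\alpha|\,\Delta C=\sum_km_k\big(\ell_{\bar b}(t_k)-u_k\ell_{\bar a}(t_k)\big)-\sum_f\big(A_fy_f^b\,R_f+B_fy_f^a\,R'_f\big), \tag{11}$$

where

$$R_f=\begin{cases}(b-1)\,\mathcal I_b(t,\pi_f)&b\ge1\\(1-b)\,d_b(s_f:1)&b<1\end{cases}\qquad R'_f=\begin{cases}(1-a)\,\mathcal I_a(t,\pi_f)&a\le1\\(a-1)\,d_a(s_f:1)&a>1.\end{cases}$$

These remainders are nonnegative, so Eq. (9) implies $\Delta C\le0$.

**(i), necessity.** A Bregman Information vanishes on a row containing a single component. The divergence $d_p(s_f:1)$ is of second order on a row dominated by a component with $t_k=1$. Accordingly, we define

$$S_{p,\sigma}(h)=\ell_p(h_1)+\sigma\ell_p(h_2),\qquad P_{p,\sigma}(h)=(1+\sigma)\,\ell_p\Big(\frac{h_1+\sigma h_2}{1+\sigma}\Big).$$

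Both have gradient $(1,\sigma)$ at $h=(1,1)$.

Suppose Eq. (9) fails at $u$, and let $t=\psi(u)$. For the $A$-part of Eq. (7), take $S_{b,\varepsilon}$ if $b\ge1$ and $P_{b,\varepsilon}$ otherwise. For the $B$-part, take $S_{a,\varepsilon u}$ if $a\le1$ and $P_{a,\varepsilon u}$ otherwise. At $h=(1,1)$ we have $(u_1,u_2)=(1,u)$, so the update leads to $(1,t)$ and

$$|\alpha|\,\Delta C=\varepsilon\big(\ell_{\bar b}(t)-u\,\ell_{\bar a}(t)\big)+O(\varepsilon^2).$$

Fix $\varepsilon$ so small that this is positive. By continuity, it remains positive under small perturbations which make all entries of $W,A,B$ positive. Remark 1 then gives an instance with $K=2$.

**(ii).** With $\gamma=|\alpha|/\eta$, Eq. (9) reads $\ell_{\bar b}(t)\le t^\gamma\ell_{\bar a}(t)$ for all $t>0$. Write $\ell_p(e^x)=x\,e^{\chi(px)}$, where $\chi(z)=\log\int_0^1e^{zs}ds$. For either sign of $x\neq0$, the inequality at $t=e^x$ is equivalent to

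$$\gamma\ \ge\ \frac{\chi(\bar bx)-\chi(\bar ax)}{x}=\int_{\bar a}^{\bar b}\chi'(px)\,dp. \tag{12}$$

The function $\chi'$ increases strictly from $0$ to $1$ and satisfies $\chi'(z)+\chi'(-z)=1$.

If $\bar a\ge0$, the supremum of the integral is $\bar b-\bar a$, approached as $x\to\infty$. If $\bar a<0$, let $m=\min\{\bar b,-\bar a\}$. The interval $[-m,m]$ contributes exactly $m$. The remaining interval lies on one side of zero and contributes at most its length, which is approached as $x\to\infty$ or $x\to-\infty$. The supremum is then $\max\{\bar b,-\bar a\}$. This proves Eq. (10).

For later use, note that the supremum is not attained unless $\bar a=-\bar b$.

**(iii).** Take $(W,v,h)$ with $K=2$ for which the cost increases by $\Delta>0$. Let the data matrix consist of $v$ and $N$ copies of $Wh$, and let $H$ consist of $N+1$ copies of $h$. The update of $H$ fixes the last $N$ columns and increases the cost by $\Delta$.

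The update of $W$ is Eq. (6) for the transposed problem. The $N$ exactly fitted columns contribute equal amounts, of order $N$, to the numerator and denominator of each ratio. Each entry of $W$ therefore changes by $O(1/N)$. This changes the cost of the first column by $O(1/N)$ and that of each other column by $O(1/N^2)$. The sweep increases the cost by $\Delta+O(1/N)>0$ for large $N$. ∎

## B Max-Plus Limits of the Update

Let $\alpha=1$ and $\beta\ne0$. We use the classical limit in which sums of exponentials become maxima, also known as ultradiscretization [16].

A *max-plus system* on $x\in\mathbb R^K$ consists of finitely many rows. Each row has a real *level* $c$ and a value $Y=\max_{k\in S}(x_k+w_k)$, where the maximum may include one further constant entry. Rows are of two types:

- a *gain row* offers the gain $c+w_k+(\beta-2)Y$ to each $k\in S$;
- a *loss row* offers the loss $c+w_k+(\beta-1)Y$ to each $k\in S$.

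A component may also be offered a constant gain or a constant loss, and must receive at least one offer of each type. The system evolves by

$$x_k'=x_k+\eta\,\big(\text{largest gain offered to }k-\text{largest loss offered to }k\big). \tag{13}$$

**Lemma 1 (Lifting).** Let $0<\eta<2$. Suppose $x^*$ lies on a nonconstant orbit of period $T$ of a max-plus system, and let $P$ be the $T$-step map.

(i) Suppose the starting point and the constants of the system can be varied continuously with $\xi\in\mathbb R^K$ near $0$, with $\xi=0$ giving the original orbit, so that $P_\xi(x_\xi)-x_\xi=(\pm\xi_1,\dots,\pm\xi_K)$ for fixed signs. Then Eq. (2) has a cycle on some instance with $K+1$ components.

(ii) Suppose $P$ maps arbitrarily small closed boxes around $x^*$ into their interiors. Then some instance with $K+1$ components has a cycle, and a nonempty open set of starting points from which Eq. (2) does not converge.

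*Proof.* We work in a bounded region whose interior contains all states visited within $T$ steps, for all starting points and parameters under consideration.

First we remove the constants by adding an *anchor* component $x_0$. Replace each constant entry $w$ of a row by $x_0+w$. Replace each constant offer $c$ to a component $k$ by a row of the same type, with value $\max\{x_0,x_k-R\}$ and level $c+R$. For large $R$, this row offers $c+(\beta-2)x_0$ or $c+(\beta-1)x_0$ to $k$.

Give the anchor a gain row and a loss row with value $x_0$, at a common level so high that they exceed all its other offers. Then $x_0'=(1-\eta)x_0$. When $x_0=0$, the other components evolve as before.

Next, assign a very negative weight $w_{fk}$ to each component absent from row $f$. Give every row both a gain level $q_f$ and a loss level $p_f$, taking the missing one to be very negative. This does not change the map on our region. Set

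$$h_k=e^{\Lambda x_k},\qquad W_{fk}=e^{\Lambda w_{fk}},\qquad A_f=e^{\Lambda p_f},\qquad B_f=e^{\Lambda q_f},$$

which defines an instance by Remark 1. Since $0\le\Lambda^{-1}\log\sum_{i=1}^me^{\Lambda z_i}-\max_iz_i\le\Lambda^{-1}\log m$, the update $h_k\leftarrow h_ku_k^\eta$ converges uniformly to Eq. (13) in the coordinates $x$ as $\Lambda\to\infty$. The same holds for its first $T$ iterates.

For (i), fix a small cube of values of $\xi$, and let the initial value of $x_0$ range over $[-r,r]$. The displacement of the anchor after $T$ steps is $((1-\eta)^T-1)x_0$. For small $r$, each coordinate of the displacement therefore has strictly opposite signs on the corresponding pair of opposite faces of the product box. These signs persist for large $\Lambda$. By the Poincaré–Miranda theorem, a continuous map with this sign pattern has a zero. The resulting periodic orbit is close to the original one, so it is nonconstant.

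For (ii), fix a small box as in the hypothesis. For small $r$, its product with $[-r,r]$ is mapped into its interior after $T$ steps, and this persists for large $\Lambda$. Brouwer's theorem gives a periodic orbit. Every orbit starting in the product box follows the original nonconstant orbit closely for all time, so it does not converge. ∎

Both constructions produce their overshoot through the following lemma.

**Lemma 2 (Overshoot).** Let $\lambda>1$ and $t_0\le\tau<L$. Let the sequence $E(t)$ be nondecreasing on $[t_0,\tau]$ and nonincreasing on $[\tau,L]$, and define

$$J(\nu)=\lambda\sum_{t_0\le t<\tau}(\nu+E(t))_++\lambda\sum_{\tau\le t<L}(\nu+E(t))+\nu+E(L)-1.$$

Suppose $J(\nu)=0$ and $\nu+E(L)<0$. Consider

$$X(t+1)=X(t)-\lambda\max\{X(t),\ \nu+E(t)\},\qquad X(t_0)=0.$$

Then $X(t)\le0$ for $t\le L$, the maximum is nonnegative for $t\le\tau$, and $X(t)<\nu+E(t)$ for $\tau\le t\le L$. Moreover,

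$$X(L+1)=(\lambda-1)\,|\nu+E(L)|-1.$$

*Proof.* The hypotheses force $\nu+E(\tau)>0$. The sequence $X$ stays at zero up to the first time $t_1\le\tau$ with $\nu+E(t_1)>0$. For $t\ge t_1$, put $\tilde X(t)=-\lambda\sum_{t_1\le s<t}(\nu+E(s))$. The equation $J(\nu)=0$ says that $\tilde X(L)=\nu+E(L)-1$.

As long as $\nu+E(t)\ge0$, we have $\tilde X(t)\le0$ and $\tilde X(t)<\nu+E(t)$. Once $\nu+E(t)$ is negative it stays negative, so $\tilde X$ increases and $\tilde X(t)\le\tilde X(L)<\nu+E(L)\le\nu+E(t)$. Hence $X=\tilde X$ on $[t_1,L+1]$, and the claims follow. ∎

## C Proof of Theorem 2

Thm. 1 shows that (a) and (b) are equivalent.

To see that (a) implies (c), we check that the cost strictly decreases unless $h$ is fixed. For $0<\beta\le2$ we have $\bar a\ne-\bar b$, so Eq. (12) is strict. The first sum in Eq. (11) is then negative unless all $t_k=1$. For $\beta=0$, the equality $\Delta C=0$ forces $\mathcal I_{-1}(t,\pi_f)=0$ and $d_0(s_f:1)=0$. As every $\pi_{fk}$ is positive, we again have all $t_k=1$.

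It remains to construct cycles for $\beta\notin[0,2]$.

### C.1 The Cases $\beta<0$ and $\beta>3$

Take the rows $(1,\delta)$, $(\delta,1)$ and $(1,1)$, with $0<\delta<1$. For $\beta>3$, give the first two rows the weights $(A,B)=(1,\varepsilon)$ and the third row $(\varepsilon,1)$. For $\beta<0$, interchange $A$ and $B$.

The heuristic update gives the same output for all positive multiples of $h$. It thus induces the map $g(x)=x+\log(u_2/u_1)$ on $x=\log(h_2/h_1)$, which is odd and analytic. At $\varepsilon=0$, Eq. (8) gives

$$\frac{u_2}{u_1}=\frac{1+\delta R^p}{\delta+R^p},\qquad R=\frac{\delta+e^x}{1+\delta e^x},$$

where $p=\beta-1$ if $\beta>3$ and $p=2-\beta$ if $\beta<0$. Since $p>2$, we can fix $\delta$ so small that

$$g'(0)=1-p\Big(\frac{1-\delta}{1+\delta}\Big)^2<-1.$$

The function $\log(u_2/u_1)$ is smooth on the closed segment $h_1+h_2=1$, $h\ge0$. It has a simple zero at the midpoint and is negative for $h_2>h_1$. A small $\varepsilon>0$ is a symmetric perturbation which is small in $C^1$. We therefore obtain an instance for which $g'(0)<-1$, $g(x)<x$ for all $x>0$, and $g(x)-x$ is bounded.

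Now $g(x)+x$ is negative for small $x>0$ and positive for large $x$, so $g(\bar x)=-\bar x$ for some $\bar x>0$. Since $g$ is odd and the update depends on $h$ only through $x$, this gives a cycle of period two.

After one step, all iterates lie in a compact set not containing $0$. If they converge, then $x$ converges in $[-\infty,\infty]$. The limits $\pm\infty$ are excluded, since $g(x)-x$ has the sign of $-x$. The only fixed point of $g$ is $0$, which is repelling, so the orbit must reach $0$ in finitely many steps. As $g$ is analytic and nonconstant, only countably many initial values of $x$ do so.

### C.2 The Case $2<\beta\le3$

**The system.** Write $\kappa=\beta-2\in(0,1]$ and $\lambda=1+\kappa$. Fix an integer $n$ with $\kappa\,(\kappa(\kappa n-1)-1)\ge26$, and then take $N$ sufficiently large. We use three components $X,Q,Z$ and the following rows:

- a loss row $Y_1=\max\{X,\ Q+\nu\}$ of level $0$;
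- a gain row $Y_2=\max\{0,\ X,\ Q+w_Q,\ Z+w_Z\}$ of level $0$;
- a gain row $Y_3=\max\{Q,\ Z\}$ of level $10$.

We offer $Q$ the constant loss $10$. We offer $Z$ the constant loss $20$ and the constant gain $20-1/N$. Eq. (13) becomes

$$\begin{aligned}X'&=X+\kappa Y_2-\lambda Y_1,\\ Q'&=Q+\max\{10+\kappa Y_3,\ w_Q+\kappa Y_2\}-\max\{10,\ \nu+\lambda Y_1\},\\ Z'&=Z+\max\{20-1/N,\ 10+\kappa Y_3,\ w_Z+\kappa Y_2\}-20.\end{aligned} \tag{14}$$

We will choose $0<\nu<2$ and $w_Q,w_Z\le-3$. Whenever $X,Q\le0$ and $|Z|\le2$, we then have $Y_2=0$, $|Y_3|\le2$ and $\nu+\lambda Y_1\le6$. In this region, the system reduces to

$$X'=X-\lambda\max\{X,Q+\nu\},\qquad Q'=Q+\kappa\max\{Q,Z\},\qquad Z'=Z-1/N. \tag{15}$$

**The orbit up to the overshoot.** Let $L=N+1+n$ and $Z(t)=-t/N$. Define

$$Q(-j)=-\lambda^{-N}-\frac{\kappa j(j+1)}{2N}\quad(0\le j\le N),\qquad Q(t)=-\lambda^{t-1-N}\quad(1\le t\le N+1).$$

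These satisfy Eq. (15). Indeed, $Z\ge0>Q$ for $t\le0$. For $1\le t\le N$ we have $Q\ge Z$, because $\lambda^{t-1-N}\le t/N$ holds at both endpoints for large $N$, and hence throughout by convexity.

Continue $Q$ by Eq. (15) from $Q(N+1)=-1$ up to time $L+1\le2N$. Each step lowers it by between $\kappa$ and $2\kappa$, so

$$-1-2\kappa n\le Q(L)\le-1-\kappa n.$$

Apply Lemma 2 with $E=Q$, $t_0=-N$ and $\tau=0$. We have $J(0)<0$ and $J(2)\ge\lambda N-2\lambda n(n+1)>0$, so $J$ has a zero $\nu\in(0,2)$. Also $\nu+Q(L)<1-\kappa n<0$. Thus $X\le0$ through time $L$, and $M=X(L+1)$ satisfies $\kappa M\ge26$ and $M\le2n$.

**Closing the orbit.** Let $q=Q(L+1)-\nu-\lambda M$. Then $q\le-26$, and $q$ is bounded below independently of $N$. As $j$ runs from $0$ to $N$, the value $Q(-j)$ descends from above $-1$ to below $-\kappa N/2$ in steps of at most one. Hence some $m\le N$ has $Q(-m)-q\in[13,14]$. In particular $Q(-m)\le-12$, so $X(-m)=0$. Set

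$$w_Q=Q(-m)-q-\kappa M,\qquad w_Z=20+\frac{m+L+1}{N}-\kappa M.$$

Both are at most $-3$, so Eq. (15) is valid for the steps $-m\le t\le L$.

At time $L+1$ we have $Y_1=Y_2=M$ and $Y_3<0$. The three maxima displayed in Eq. (14) are attained strictly by their last entries. The next state is therefore $(0,\ Q(-m),\ m/N)$, which is the state at time $-m$.

**Lifting.** Start the orbit at time $-m$. Small changes in $w_Q$ and $w_Z$ affect only the last step, where they shift $Q$ and $Z$ by the same amounts.

Now replace the initial value $X=0$ by a small $\xi_X$. During the first two steps we have $Q+\nu\le-9$, so a small positive $X$ is sent to $0$ and a small negative $X$ is sent to $\kappa|X|$. Thus $X=0$ after two steps, while $Q$ and $Z$ are unaffected. The displacement of $X$ over a period is $-\xi_X$. Lemma 1(i) now gives a cycle with four components. ∎

## D Proof of Theorem 3

**The system.** Let $n=1+\lceil15/(\eta-1)^2\rceil$, and define

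$$\delta_0=\frac1{4n},\qquad \delta_{j+1}=\frac{\delta_j^2}{20n}\quad(0\le j\le n-2),\qquad\delta_n=0,\qquad\theta_j=1-\delta_j.$$

Take $N$ sufficiently large, with $N/4$ and all $\tau_j=N\theta_j$ integers. Put $\zeta=1-1/(2N)$ and $c=4+\zeta+1/(\eta N)\le6$.

The components are $X$, $Z$ and $Q_0,\dots,Q_{n-1}$. All rows are gain rows:

- $Y=\max\{X,\ \nu-n,\ \max_j(Q_j+\nu-j)\}$, of level $0$;
- $Y_j=\max\{Q_j,\ Z-\theta_j,\ X-10\}$, of level $3$, for $0\le j<n$;
- $Y_Z=\max\{0,\ Z-\zeta,\ X-10\}$, of level $c$.

We offer $X,Q_j,Z$ the constant losses $0,3,4$ and the constant gains $-\phi_X,\ 3-\phi_j,\ 4-\phi_Z$, respectively. Since $\beta=1$, Eq. (13) becomes

$$\begin{aligned}X'&=X+\eta\max\{-Y,\ \max\nolimits_j(-7-Y_j),\ c-10-Y_Z,\ -\phi_X\},\\ Q_j'&=Q_j+\eta\max\{-Y_j,\ \nu-j-3-Y,\ -\phi_j\},\\ Z'&=Z+\eta\max\{1/(\eta N)-Y_Z,\ \max\nolimits_j(-1-\theta_j-Y_j),\ -\phi_Z\}.\end{aligned} \tag{16}$$

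We will choose $0<\nu<1$, $\phi_X,\phi_j\ge2$ and $\phi_Z>0$. Whenever $X\le0$, all $Q_j\le0$ and $0\le Z\le1$, we then have $Y\le1$, $|Y_j|\le1$ and $0\le Y_Z\le1/(2N)$. In a neighborhood of any such state, the system reduces to

$$\begin{aligned}X'&=X-\eta Y,\\ Q_j'&=Q_j+\eta\max\big\{-\max\{Q_j,Z-\theta_j\},\ \nu-j-3-Y\big\},\\ Z'&=Z+1/N-\eta(Z-\zeta)_+.\end{aligned} \tag{17}$$

We first define a candidate orbit for $0\le t\le N+1$, and then verify it.

**The components $Z$ and $Q_j$.** Let $Z(t)=t/N$ for $t\le N$, so that $Z(N+1)=1+(2-\eta)/(2N)$. For integers $0\le m_j\le N/4$ chosen below, define

$$Q_j(t)=\begin{cases}-\eta\sum_{t\le s<m_j}(\theta_j-s/N)&0\le t\le m_j,\\ 0&m_j\le t\le\tau_j,\\ -\eta\,(t-\tau_j)(t-\tau_j-1)/(2N)&\tau_j\le t\le\tau_{j+1}.\end{cases} \tag{18}$$

For $t\le N$, let $E(t)$ be the maximum of $-n$ and of the values $Q_j(t)-j$ over those $j$ with $t\le\tau_{j+1}$. Continue each $Q_j$ by

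$$Q_j(t+1)=Q_j(t)+\eta\max\{\theta_j-t/N,\ -j-3-E(t)\},\qquad\tau_{j+1}\le t\le N. \tag{19}$$

Since $\tau_{j+1}-\tau_j\ge N\delta_j/2$, we have $Q_j(\tau_{j+1})\le-\eta N\delta_j^2/10$ for large $N$. The steps in Eq. (19) add at most $\eta n(N\delta_{j+1}+1)\le\eta N\delta_j^2/20+\eta n$. Hence, for large $N$,

$$Q_j(t)\le-n-1\qquad\text{for }\tau_{j+1}\le t\le N+1. \tag{20}$$

It follows that $E(t)=\max\{-n,\max_j(Q_j(t)-j)\}$ with the maximum over all $j$, so that $Y=\max\{X,\nu+E\}$. The sequence $E$ is nondecreasing up to $\tau_0$, equals $0$ on $[N/4,\tau_0]$, and is then nonincreasing, with $E(N)=-n$.

The value $Q_j(N+1)$ does not depend on $m_0,\dots,m_{n-1}$, and it is at least $-\eta\delta_j(N\delta_j+1)\ge-\eta N/16$. As $m_j$ runs from $0$ to $N/4$, the value $Q_j(0)$ descends from $0$ to at most $-\eta N/8$, in steps of at most $\eta$. We can therefore choose $m_j$ so that

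$$\phi_j:=\big(Q_j(N+1)-Q_j(0)\big)/\eta\in[2,3].$$

In particular, $E(0)=-n$.

**The component $X$.** Apply Lemma 2 with $\lambda=\eta$, $t_0=0$, $\tau=\tau_0$ and $L=N$. We have $J(0)<0$ and

$$J(1)\ge\eta(\tau_0-N/4)-\eta nN\delta_0-n\ge\tfrac38\eta N-n>0.$$

Choose a zero $\nu\in(0,1)$ of $J$, and let $X$ be the resulting sequence. By the choice of $n$,

$$M:=X(N+1)=(\eta-1)(n-\nu)-1\ge\frac{14}{\eta-1}.$$

Thus $M>14$ and $M-M/\eta>7$. Set $\phi_X=M/\eta$ and $\phi_Z=Z(N+1)/\eta$.

**Verification.** For $t\le N$ the candidate lies in the region of Eq. (17), and the equations for $X$ and $Z$ hold by construction.

Consider $Q_j$ at a time $t<\tau_{j+1}$. If $t\le\tau_0$, then $Y\ge0$ by Lemma 2. If $t>\tau_0$, then $E(t)\ge-(j+1)$, because either $Q_{j+1}(t)=0$ or $j+1=n$. In both cases $\nu-j-3-Y\le-2$, while the other entry in Eq. (17) is at least $-1$. The equation for $Q_j$ is therefore

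$$Q_j'=Q_j-\eta\max\{Q_j,\ Z-\theta_j\}. \tag{21}$$

Eq. (18) satisfies it. For $t<m_j$, this uses $Q_j(t)\le-\eta(\theta_j-t/N)\le Z(t)-\theta_j$.

For $\tau_{j+1}\le t\le N$, Lemma 2 gives $Y=\nu+E$, and $Z-\theta_j>0>Q_j$. Eq. (17) is then exactly Eq. (19).

At time $N+1$ we have $Y=M$ and $Y_j=Y_Z=M-10$. In the three lines of Eq. (16), the entries other than the last are at most $6-M$, $10-M$ and $11-M$, respectively. The last entries are strictly larger, since $-\phi_X>7-M$, $-\phi_j\ge-3$ and $-\phi_Z>-2$. By the definitions of $\phi_X,\phi_j,\phi_Z$, the next state is the initial state $x^*$. The orbit has period $N+2$.

**Trapping boxes.** Order the components as $Z,Q_{n-1},\dots,Q_0,X$. We claim that near the orbit, the update of each component depends only on itself and earlier components, is $1$-Lipschitz in its own variable, and is $(\eta-1)$-Lipschitz in that variable at least once per period. The last step is locally a translation, so it suffices to consider $t\le N$.

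- The update of $Z$ depends only on $Z$. Its slope is $1$ for $t<N$ and $1-\eta$ for $t=N$.
- For $t<\tau_{j+1}$, the update of $Q_j$ is Eq. (21). Its slopes in $Q_j$ are $1$ and $1-\eta$, and the latter applies at $t=N/2$. For $t\ge\tau_{j+1}$, Eq. (20) and Lemma 2 show that $Q_0,\dots,Q_j$ and $X$ are strictly inactive in $Y$, and that $Q_j$ is strictly inactive in $Y_j$. The increment of $Q_j$ then depends only on earlier components.
- The update $X'=X-\eta\max\{X,\nu+E\}$ has slopes $1$ and $1-\eta$ in $X$. The latter applies at $t=0$, since $\nu+E(0)<0$.

This proves the claim. All the maps are Lipschitz, so for some constant $D$ the return map satisfies, near $x^*$,

$$|P(x)_k-x_k^*|\le(\eta-1)\,|x_k-x_k^*|+D\max_{i\text{ before }k}|x_i-x_i^*|.$$

Choose arbitrarily small radii $r_k>0$ with $Dr_i<(2-\eta)r_k$ whenever $i$ comes before $k$. The box with these radii is mapped into its interior. Lemma 1(ii) now gives the required instance, with $K=n+3$. ∎
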